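\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\prox}{\operatorname{prox}}

\title{A swept-penalty split Bregman method, nearly optimal among\\ linear splitting methods for every Stieltjes matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of the split Bregman method (ADMM) for the fused Lasso depends strongly on its penalty parameter. For a design $X$ of full column rank and a difference operator $L$ of full row rank, the best fixed penalty needs order $\sqrt\kappa$ iterations in the worst case, where $\kappa$ is the condition number of $K=L(X^TX)^{-1}L^T$. We sweep the penalty up and down a geometric grid and damp each step toward an anchor. For any $X$ and $L$ without a common null vector, and any separable convex regularizer for which a saddle point exists, this reaches accuracy $\epsilon$ in $O(\chi\log^2(\chi/\epsilon))$ iterations. Here $\chi$ is a weighted least squares constant of $X$ and $L$, and $\chi\le1+\sqrt\kappa$ in the full rank case. If $K$ or $K^{-1}$ has no positive off-diagonal entry (is a Stieltjes matrix), a diagonal scaling brings the count to $O(\sqrt\rho\log^2(\kappa/\epsilon))$, where $\rho$ is the largest eigenvalue of the correlation matrices of $K$ and $K^{-1}$. The number $\rho$ never exceeds the dimension. Conversely, for each $K$, every method built from coordinatewise shrinkage and data-independent linear maps needs $\sqrt{\rho/5}$ iterations on some weighted $\ell_1$ problem. This determines the complexity of such methods, up to logarithmic factors, for each individual Stieltjes matrix. It also follows from our bounds that, for the fused Lasso signal approximator with weighted penalties on any tree with $p$ vertices, the complexity is $\sqrt p$ up to logarithmic factors.
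\end{abstract}

\section{Introduction}

Many regression procedures penalize the $\ell_1$ norm of linear contrasts of the coefficients. The fused Lasso \cite{TSRZK} penalizes both the coefficients and the differences between neighbors, so its estimates are sparse and piecewise constant. It is used when the predictors have a natural order, as in copy number profiles and mass spectra. We consider the general problem
\begin{equation}\label{eq:problem}
\min_{\beta\in\R^p}\ \Phi(\beta)=V(\beta)+g(L\beta),\qquad V(\beta)=\tfrac12\|X\beta-y\|^2,\qquad g(b)=\sum_{i=1}^m g_i(b_i),
\end{equation}
where $X$ is $n\times p$, $L$ is $m\times p$, and each $g_i:\R\to\R\cup\{\infty\}$ is closed, proper and convex. In the fused Lasso, $L$ stacks the identity on a difference matrix and $g_i(t)=\lambda_i|t|$.

Ye and Xie \cite{YX} applied the split Bregman method \cite{GO} to this problem. Each iteration solves one linear system and applies soft thresholding once. They proved convergence for every value of the penalty parameter $\mu$ and noted that the speed depends on it. They chose $\mu$ by trial runs and left a better choice open. This raises two questions. How should the penalty be chosen? And how fast can any method made of these two operations be?

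The first question is well understood for a fixed penalty. In general, accuracy $\epsilon$ takes $O(1/\epsilon)$ iterations \cite{HY}. If $X$ has full column rank and $L$ has full row rank, the optimal penalty takes $O(\sqrt\kappa\log(1/\epsilon))$ iterations, where $\kappa$ is the condition number of
\begin{equation}\label{eq:K}
K=L(X^TX)^{-1}L^T .
\end{equation}
This bound is tight, and it is the basis of metric selection \cite{GB,NLRPJ}. It is of order $p$ for denoising on a chain, and it can be arbitrarily large in a fixed dimension. Many rules vary the penalty or the scaling during the run \cite{HYW,XFG,BM,LT,ZGU}. To our knowledge, none has been shown to improve the order of this worst-case bound.

In this paper we show that a penalty sequence fixed in advance does improve it. The condition number is replaced by a constant $\chi$ of the kind studied by Stewart \cite{Stewart} and Todd \cite{Todd}. We then answer the second question, up to logarithmic factors, for every problem in which $K$ or $K^{-1}$ is a Stieltjes matrix, and for denoising on every tree. The methods compared are those whose linear maps and penalties depend only on $X$ and $L$, and the worst case is over $y$ and the weights $\lambda_i$. For Stieltjes matrices the answer is the square root of the top eigenvalue of a correlation matrix. On a chain, for example, the count drops from order $p$ to $\sqrt p\log^2p$, and no such method can go below order $\sqrt p$.

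Several ingredients are classical. Geometric parameter cycles go back to alternating direction methods for linear equations \cite{PR}, and anchoring goes back to Browder \cite{Browder} and Halpern \cite{Halpern}. Proximity combined with scaling underlies the algorithm of Hochbaum and Shanthikumar for separable convex programs \cite{HS}. The closest upper bound we know is that of Cole, Hertrich, Tao and V\'egh \cite{CHTV}, who solve linear programs in a number of first-order steps polynomial in the dimension, the circuit imbalance and $\log(1/\epsilon)$. Their method fixes variables adaptively. Ours is nonadaptive, is linear in $\chi$ up to logarithms, and allows any separable convex $g$. Our lower bounds use the polynomial method of Nisan and Szegedy \cite{NS}. Polynomial approximation was used for lower bounds on oblivious gradient methods in \cite{AS}.

Section~\ref{sec:alg} gives the algorithm, its convergence theorem and the bounds on $\chi$. Section~\ref{sec:opt} gives the lower bounds, and Section~\ref{sec:disc} discusses the scope of the results. The longer proofs are in the Appendix.

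\section{Algorithms}\label{sec:alg}

\subsection{Swept split Bregman iteration for a generalized fused Lasso problem}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and we assume $\ker X\cap\ker L=\{0\}$. This is automatic if $L$ contains the rows of the identity. One split Bregman step with penalty $\mu>0$ maps $(b,v)\in\R^m\times\R^m$ to $(b^+,v^+)=\mathcal S_\mu(b,v)$ by
\begin{equation}\label{eq:step}
\begin{cases}
\beta^+=(X^TX+\mu L^TL)^{-1}\big(X^Ty+L^T(\mu b-v)\big),\\
b^+=\prox_{g/\mu}(L\beta^++v/\mu),\\
v^+=v+\mu(L\beta^+-b^+).
\end{cases}
\end{equation}
Here $\prox_{g/\mu}(z)$ minimizes $g(b)+\frac\mu2\|b-z\|^2$. For $\ell_1$ penalties it is soft thresholding.

For a positive diagonal matrix $W$ define
\begin{equation}\label{eq:chi}
H_W=L(X^TX+L^TWL)^{-1}L^TW,\qquad \chi(X,L)=1+\sup_W\|H_W\| .
\end{equation}
Thus $H_W\sigma=L\beta$, where $\beta$ minimizes $\|X\beta\|^2+(L\beta-\sigma)^TW(L\beta-\sigma)$. The supremum is finite (see Appendix~\ref{app:chi}), and it does not involve $y$ or $g$. Below, $\chi$ denotes any known upper bound for $\chi(X,L)$.

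Put $q=1/(10\chi)$. The operation $\textsc{Stage}(\mu)$ saves the current pair $(b,v)$ as an anchor $(\bar b,\bar v)$ and then repeats the update
\begin{equation}\label{eq:stage}
(b,v)\leftarrow\mathcal S_\mu\big((1-q)b+q\bar b,\ (1-q)v+q\bar v\big)
\end{equation}
$\lceil30\chi\rceil$ times. Algorithm~\ref{alg:main} runs stages while doubling or halving the penalty.

\begin{algorithm}[ht]
\caption{Swept split Bregman method for \eqref{eq:problem}}\label{alg:main}
\begin{algorithmic}
\STATE Choose $b^0$, $v^0$, $\mu_0>0$ and $0<\epsilon\le1/2$. Set $(b,v)=(b^0,v^0)$.
\STATE Set $\mu_j=2^j\mu_0$, $J=\lceil\log_2(3/(q\epsilon))\rceil$ and $C=\lceil\log_{16}(1/\epsilon)\rceil$.
\STATE Run $\textsc{Stage}(\mu_j)$ for $j=0,1,\dots,J-1$.
\FOR{$i=1,\dots,C$}
\STATE 1) Reset $v\leftarrow v^0$. Run $\textsc{Stage}(\mu_j)$ for $j=J,J-1,\dots,-J+1$.
\STATE 2) Reset $b\leftarrow b^0$. Run $\textsc{Stage}(\mu_j)$ for $j=-J,-J+1,\dots,J-1$.
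\ENDFOR
\STATE Apply \eqref{eq:step} once to $(b,v^0)$ with penalty $q\mu_J$. Return $\hat\beta=\beta^+$ and $\hat b=b^+$.
\end{algorithmic}
\end{algorithm}

The analysis measures the primal and the dual error separately, each at a resolution set by $\mu$. A stage leaks only a small part of either error into the other, and the total leak over a sweep does not grow with its length. At the largest penalty the dual error can be erased by a reset, and at the smallest penalty the primal error can. Each sweep therefore removes a constant fraction of the error, until a floor set by $J$ is reached.

Call $(\beta^*,v^*)$ a \emph{saddle point} if $\nabla V(\beta^*)+L^Tv^*=0$ and $v^*\in\partial g(L\beta^*)$. Then $\beta^*$ solves \eqref{eq:problem}. Saddle points always exist for weighted $\ell_1$ penalties. The following theorem is proved in Appendix~\ref{app:conv}.

\begin{theorem}\label{thm:main}
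Suppose that $\ker X\cap\ker L=\{0\}$ and that \eqref{eq:problem} has a saddle point $(\beta^*,v^*)$. Put
\[
R^2=\mu_0\|b^0-L\beta^*\|^2+\mu_0^{-1}\|v^0-v^*\|^2 .
\]
Algorithm~\ref{alg:main} performs $O(\chi\log(\chi/\epsilon)\log(1/\epsilon))$ split Bregman steps. Its output satisfies
\begin{equation}\label{eq:gap}
\tfrac12\|X(\hat\beta-\beta^*)\|^2\le V(\hat\beta)+g(\hat b)+\ip{v^*}{L\hat\beta-\hat b}-\Phi(\beta^*)\le\epsilon R^2
\end{equation}
and $\sqrt{\mu_0}\,\|L\hat\beta-\hat b\|\le\epsilon R$.
\end{theorem}

If $g$ is $\Lambda$-Lipschitz, it follows that $\Phi(\hat\beta)-\Phi(\beta^*)\le\epsilon R^2+2\epsilon\Lambda R/\sqrt{\mu_0}$. The theorem assumes neither strong convexity nor uniqueness nor strict complementarity. A poor choice of $\mu_0$ inflates $R$, which costs only logarithmic factors. The method uses $2J+2$ matrices, and they can be factored before $y$ and $g$ are known.

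\subsection{Swept split Bregman for Stieltjes matrices}\label{sec:stieltjes}

In this subsection $X$ has full column rank and $L$ has full row rank. Then $K$ in \eqref{eq:K} is positive definite, and the Woodbury identity gives
\begin{equation}\label{eq:woodbury}
H_W=K(K+W^{-1})^{-1}=(K^{-1}+W)^{-1}W,\qquad I-H_W^T=(K+W^{-1})^{-1}W^{-1}.
\end{equation}
The matrix $K^{-1/2}H_WK^{1/2}$ is symmetric with eigenvalues in $(0,1)$. Hence $\chi(X,L)\le1+\sqrt\kappa$, and Algorithm~\ref{alg:main} matches the fixed-penalty bound up to logarithms on every such problem. It can be much faster.

For a positive definite matrix $M$, let $\corr(M)$ have entries $M_{ij}/\sqrt{M_{ii}M_{jj}}$. Define
\begin{equation}\label{eq:rho}
\rho=\max\big\{\lambda_{\max}(\corr(K)),\ \lambda_{\max}(\corr(K^{-1}))\big\},\qquad\text{so that}\quad 1\le\rho\le\min\{m,\kappa\}.
\end{equation}
We may rescale the rows of $L$ by positive numbers and adjust the $g_i$ accordingly. This changes neither $\Phi$ nor $\rho$. It amounts to giving each coordinate a fixed multiple of the penalty $\mu$.

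A \emph{Stieltjes matrix} is a symmetric positive definite matrix with no positive off-diagonal entry. Such matrices arise in several standard models.
\begin{itemize}
\item If $L$ is the first difference matrix and $X^TX$ is diagonal or equicorrelated, then $K$ is tridiagonal and Stieltjes.
\item For the Lasso, where $L=I$, the matrix $K$ is Stieltjes exactly when the predictors have nonnegative partial correlations.
\item If $L=I$ and $X^TX$ is a graph Laplacian plus a positive diagonal matrix, then $K^{-1}$ is Stieltjes. This covers sparse Laplacian smoothing and, with constraints as the $g_i$, discrete obstacle problems.
\end{itemize}

\begin{theorem}\label{thm:stieltjes}
Let $X$ have full column rank and $L$ full row rank, and suppose that $K$ or $K^{-1}$ is Stieltjes. Rescale the rows of $L$ so that the inverse of that Stieltjes matrix has unit diagonal. Then
\[
\chi(X,L)\le2+\sqrt\rho .
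\]
If also $g\ge0=g(0)$ and $0<\epsilon\le1/2$, then Algorithm~\ref{alg:main}, started at zero with parameters depending only on $X$, $L$ and $\epsilon$, attains $\|X(\hat\beta-\beta^*)\|\le\epsilon\|y\|$ in $O(\sqrt\rho\,\log^2(\kappa/\epsilon))$ steps.
\end{theorem}

In particular, $O(\sqrt m\log^2(\kappa/\epsilon))$ steps suffice for all these problems. The dependence on the condition number falls from a square root to a squared logarithm.

\subsection{Swept split Bregman for FLSA on trees and graphs}

Let $G$ be a graph on $p\ge2$ vertices with incidence matrix $L_G$, and let $L$ stack $I$ on $L_G$. With $X=I$ and $\ell_1$ penalties, this is the fused Lasso signal approximator (FLSA) with both the sparsity and the fusion term. Now $L$ does not have full row rank, but Theorem~\ref{thm:main} still applies.

\begin{theorem}\label{thm:graph}
Let $X$ be any diagonal matrix, possibly singular, and let $L$ stack $I$ on $L_G$.
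\begin{enumerate}
\item[(a)] For every graph, $\chi(X,L)\le1+\sqrt{mp}$.
\item[(b)] Let $G$ be a rooted tree. Multiply the row of each edge $e$ by $\sqrt{t_e}$, where $t_e$ is the number of vertices below $e$. Then $\chi(X,L)\le1+\sqrt{2p(6+4\ln p)}$.
\item[(c)] In case (b), let $X=I$, $g_i(t)=\lambda_i|t|$ with $\lambda_i\in[0,\infty]$, and $0<\epsilon\le1/2$. Then Algorithm~\ref{alg:main}, started at zero with parameters depending only on $G$ and $\epsilon$, attains $\|\hat\beta-\beta^*\|\le\epsilon\|y\|$ in $O(\sqrt{p\log p}\,\log^2(p/\epsilon))$ steps.
\end{enumerate}
\end{theorem}

Here $\lambda_i=\infty$ stands for the constraint $b_i=0$. Parts (a) and (b) do not depend on the observation weights, and they allow missing observations. They also cover any separable convex loss, such as the quantile loss: take $X=0$ and put the loss into the $g_i$ of the identity rows.

\subsection{Wide designs and the support vector classifier}

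Theorem~\ref{thm:main} applies to the fused Lasso with $p>n$. It also applies to the fused Lasso support vector classifier, by taking $V=0$, appending the margins to the rows of $L$, and treating the hinge losses as further $g_i$. In both cases the step count does not depend on the regularization parameters. However, $\chi$ is then governed by the worst square submatrices of the design. We have no useful bound on it for a general dense design.

\section{Optimality Results}\label{sec:opt}

We now fix $X$ and $L$ and consider all weighted $\ell_1$ problems, that is, all $y\in\R^n$ and all $g_i(t)=\lambda_i|t|$ with $\lambda_i\in[0,\infty]$. The fitted vector $X\beta^*$ is unique. A method has \emph{accuracy} $\epsilon$ if $\|X(\hat\beta-\beta^*)\|\le\epsilon\|y\|$ on all these problems.

\subsection{Fixed penalties}

We first adapt the tightness example of Giselsson and Boyd \cite{GB}. In the setting of Section~\ref{sec:stieltjes}, let $Ku=\theta u$ and $y=X(X^TX)^{-1}L^Tu$, and run \eqref{eq:step} from zero. The iteration reduces to a scalar recursion. After $k$ steps the relative error is $(1+1/(\mu\theta))^{-k}$ if all weights are $0$, and $(1+\mu\theta)^{-k}$ if all are $\infty$. Take the largest eigenvalue in the first case and the smallest in the second. Accuracy $1/8$ then requires $k\ge2\sqrt\kappa$, whatever $\mu$ is.

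\subsection{Linear splitting methods}

A \emph{linear splitting method} with $k$ steps does the following for $j=1,\dots,k$. It forms $z^j\in\R^m$ as a linear function of $y,b^1,\dots,b^{j-1}$, and it computes
\[
b^j_i=\prox_{g_i/\mu_{j,i}}(z^j_i),\qquad i=1,\dots,m.
\]
It returns a linear function $\hat\beta$ of $y,b^1,\dots,b^k$. The linear maps and the numbers $\mu_{j,i}>0$ may depend on $X$ and $L$ in any way, but not on $y$ or $g$. Linear algebra is free of charge.

This class contains split Bregman, primal--dual and proximal gradient methods started at zero, with any prescribed diagonal penalties, dual step sizes, preconditioners, momentum and restarts. It also contains Algorithm~\ref{alg:main} started at zero. Let $N(\epsilon)$ be the least number of steps with which a linear splitting method has accuracy $\epsilon$. Rescaling the rows of $L$ does not change it.

\begin{theorem}\label{thm:lower}
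\leavevmode
\begin{enumerate}
\item[(a)] If $X$ has full column rank and $L$ has full row rank, then $N(1/8)\ge\sqrt{\rho/5}$.
\item[(b)] If $X=I$ and $L$ stacks $I$ on $L_G$ for a connected graph $G$, then $N(1/8)\ge\sqrt{p/5}$.
\item[(c)] If $L$ contains the rows of $I$ and $X$ has no zero column, then $N(1/8)\ge\sqrt{p/(5n)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (c) shows that, for fixed $n$, the worst-case count must grow with $p$ for every such design. Parts (a) and (b), together with Theorems~\ref{thm:stieltjes} and~\ref{thm:graph}, give our main conclusion.

\begin{corollary}\label{cor:main}
Let $0<\epsilon\le1/8$. If $X$ has full column rank, $L$ has full row rank, and $K$ or $K^{-1}$ is Stieltjes, then
\[
\sqrt{\rho/5}\ \le\ N(\epsilon)\ \le\ O\big(\sqrt\rho\,\log^2(\kappa/\epsilon)\big).
\]
For the weighted FLSA on any tree with $p$ vertices,
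\[
\sqrt{p/5}\ \le\ N(\epsilon)\ \le\ O\big(\sqrt{p\log p}\,\log^2(p/\epsilon)\big).
\]
The implied constants are absolute, and Algorithm~\ref{alg:main} attains both upper bounds.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Worst-case number of steps for accuracy $1/8$. In the last row, $p\ge2$ and $X^TX$ has unit diagonal and off-diagonal entries $1-\tau$, with $0<\tau\le1/2$.}\label{tab}
\medskip
\begin{tabular}{lccc}
\hline
Problem & Fixed penalty & Any linear splitting method & Algorithm~\ref{alg:main}\\
\hline
$K$ or $K^{-1}$ Stieltjes & $\Omega(\sqrt\kappa)$ & $\Omega(\sqrt\rho)$ & $O(\sqrt\rho\log^2(2\kappa))$\\
Chain, $X=I$, $L=L_G$ & $\Omega(p)$ & $\Omega(\sqrt p)$ & $O(\sqrt p\log^2p)$\\
Equicorrelated Lasso & $\Omega(\tau^{-1/2})$ & $\Omega(\sqrt p)$ & $O(\sqrt p\log^2(p/\tau))$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} includes two examples. On the chain, $(K^{-1})_{ij}=i(p-j)/p$ for $i\le j$. The correlations between indices in $[p/4,3p/4]$ are at least $1/3$, so $\lfloor p/2\rfloor/3\le\rho\le p$, while $\kappa=\cot^2(\pi/2p)$. In the equicorrelated case, $p/2\le\rho\le p$ and $1/\tau\le\kappa\le p/\tau$.

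In both examples the fixed-penalty bound survives every row scaling, because changing the signs of coordinates does not change a diagonally weighted norm. To see this, compare Rayleigh quotients at $(\sin(\pi i/p))_i$ and its sign-alternated copy in the first example, and at $e_1\pm e_2$ in the second.

\subsection{Penalties tuned on the data}

Practical rules choose a scalar penalty from trial runs or from residual norms. Such rules cannot improve the dependence on $\rho$ either.

\begin{proposition}\label{prop:hindsight}
In the setting of Theorem~\ref{thm:lower}(a), let $k<\sqrt{\rho/5}$. There is a single weighted $\ell_1$ problem, formed as a direct sum of at most $2^m$ copies of $(X,L)$, with the following property. Running any one $k$-step linear splitting method on all the copies leaves a relative error above $1/8$.
\end{proposition}

The direct sum has the same $\rho$ and $\kappa$ as $(X,L)$. Any run of split Bregman from zero with adaptively chosen scalar parameters coincides with a run of some prescribed sequence. So the proposition applies even if these parameters are chosen with knowledge of the solution.

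\section{Discussion}\label{sec:disc}

The condition number describes split Bregman with a fixed penalty, but it does not describe what linear solves and shrinkage can achieve. For Stieltjes problems the governing quantity is the top eigenvalue of a correlation matrix. A geometric sweep of the penalty, with one averaging line added to the usual iteration, attains it up to logarithmic factors.

These are results about iteration counts in exact arithmetic. For denoising on chains and trees, special direct algorithms take less total time \cite{Johnson,KPR}. We have not optimized the constants and we report no experiments. The lower bounds use unequal weights $\lambda_i$, and they do not cover methods that adapt a separate penalty for each coordinate to the data. Outside the classes of Corollary~\ref{cor:main}, our upper and lower bounds need not match. Dense designs with large $p$ and small $n$ are the main case left open.

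\appendix
\section{Appendix}

\subsection{Convergence analysis of Algorithm~\ref{alg:main}}\label{app:conv}

Write $\|(b,v)\|_\mu^2=\mu\|b\|^2+\mu^{-1}\|v\|^2$ and $\|x\|_D^2=x^TDx$. For one step \eqref{eq:step}, put $w=v+\mu(L\beta^+-b)$. The optimality conditions of the step are
\begin{equation}\label{eq:kkt}
\nabla V(\beta^+)+L^Tw=0,\quad v^+\in\partial g(b^+),\quad w=v^++\mu(b^+-b),\quad L\beta^+=b^++\frac{v^+-v}{\mu}.
\end{equation}
The first lemma is standard (compare \cite{HY}). We include a proof because we need it for arbitrary input pairs.

\begin{lemma}\label{lem:step}
The map $\mathcal S_\mu$ is nonexpansive in $\|\cdot\|_\mu$. Moreover, with $r=L\beta^+-b^+$, for all $\beta'$ and $u$,
\begin{equation}\label{eq:onestep}
V(\beta^+)+g(b^+)+\ip ur\le\Phi(\beta')+\frac\mu2\|b-L\beta'\|^2+\frac{\|v-u\|^2-\|v^+-u\|^2}{2\mu}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta$ denote the difference between two runs of the step, and put $a=\mu L\Delta\beta^+$. By \eqref{eq:kkt}, $\ip{\Delta v+a-\mu\Delta b}{a}=-\mu\|X\Delta\beta^+\|^2\le0$ and $\ip{\Delta v^+}{\Delta b^+}\ge0$. Since $\Delta v^++\mu\Delta b^+=\Delta v+a$,
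\[
\|\Delta v^+\|^2+\mu^2\|\Delta b^+\|^2\le\|\Delta v+a\|^2\le\|\Delta v\|^2+2\mu\ip{\Delta b}{a}-\|a\|^2\le\|\Delta v\|^2+\mu^2\|\Delta b\|^2 .
\]
This is nonexpansiveness. Next put $b'=L\beta'$. By convexity and \eqref{eq:kkt},
\begin{align*}
V(\beta^+)+g(b^+)+\ip ur-\Phi(\beta')&\le-\ip{w}{L\beta^+-b'}+\ip{v^+}{b^+-b'}+\ip ur\\
&=\ip{u-v^+}{r}-\mu\ip{b^+-b}{r+b^+-b'}.
\end{align*}
Since $\mu r=v^+-v$, the last line equals
\[
\frac{\|v-u\|^2-\|v^+-u\|^2}{2\mu}+\frac\mu2\big(\|b-b'\|^2-\|b^+-b'\|^2-\|r+b^+-b\|^2\big).\qedhere
\]
\end{proof}

Define $F(b)=\min\{V(\beta):L\beta=b\}$. This is a convex quadratic function on the range of $L$ and is $+\infty$ elsewhere, so it is closed. Let $F^\circ(v)=F^*(-v)$, where a star on a function denotes its convex conjugate. The primal and dual objectives are
\[
P=F+g,\qquad Q=F^\circ+g^* .
\]
Both $g$ and $g^*$ are separable. If $\nabla V(\beta)+L^Tw=0$, then $L\beta$ minimizes $F+\ip w\cdot$, and so
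\begin{equation}\label{eq:sub}
-w\in\partial F(L\beta),\qquad -L\beta\in\partial F^\circ(w).
\end{equation}
In particular $b^*=L\beta^*$ minimizes $P$, with $P(b^*)=\Phi(\beta^*)$, and $v^*$ minimizes $Q$.

The next lemma is a proximity result in the spirit of \cite{HS}. It is the only place where separability and the definition of $\chi$ are used.

\begin{lemma}\label{lem:prox}
Let $f$ be $F$ or $F^\circ$, and let $h$ be separable, closed, proper and convex. Suppose that $\eta\in\partial h(x)$ and $\gamma\in\partial f(z)$. For every $x'$ with $(f+h)(x')<\infty$ there is an $x''$ such that
\[
\|x''-x\|\le\chi\|z-x\|,\qquad (f+h)(x'')\le(f+h)(x')+\ip{\gamma+\eta}{x''-x'} .
\]
\end{lemma}

\begin{proof}
Put $\tilde f=f-\ip\gamma\cdot$, which is minimized at $z$. We first claim that, for every positive diagonal $D$, the minimizer $u$ of $\tilde f+\frac12\|\cdot-x\|_D^2$ satisfies
\begin{equation}\label{eq:claim}
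\|u-x\|\le\chi\|z-x\| .
\end{equation}
Regard $u$ as a function of $x$. It equals $z$ when $x=z$.

If $f=F$, then $u=L\beta$, where $\beta$ minimizes $V(\beta)-\ip\gamma{L\beta}+\frac12\|L\beta-x\|_D^2$. Thus $u$ is affine in $x$ with linear part $H_D$, and $u-x=(I-H_D)(z-x)$.

If $f=F^\circ$, put $W=D^{-1}$ and $a=D(u-x)-\gamma$. Optimality of $u$ means $-a\in\partial F^\circ(u)$, that is, $-u\in\partial F(a)$. Since $u=x+W(a+\gamma)$, the vector $a$ minimizes $F(a)+\ip xa+\frac12\|a+\gamma\|_W^2$. So $a$ is affine in $x$ with linear part $-L(X^TX+L^TWL)^{-1}L^T$, and $a=-\gamma$ when $x=z$. Hence $u-x=W(a+\gamma)=H_W^T(z-x)$. In both cases \eqref{eq:claim} follows from \eqref{eq:chi}.

Let $B$ be the coordinate box with opposite corners $x$ and $x'$. For $t>0$, let $u_t$ minimize
\[
\tilde f(u)+\frac t2\|u-x\|^2+\frac1{2t}\operatorname{dist}(u,B)^2 .
\]
Since $x\in B$, the gradient of the last two terms at $u_t$ equals $D(u_t-x)$ for a diagonal $D$ with entries in $[t,t+1/t]$. Therefore $u_t$ is the minimizer in the claim for this $D$, and it satisfies \eqref{eq:claim}. Comparison with $x'$ gives
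\[
\tilde f(u_t)+\frac1{2t}\operatorname{dist}(u_t,B)^2\le\tilde f(x')+\frac t2\|x'-x\|^2 .
\]
Let $x''$ be a limit point of $u_t$ as $t\to0$. It satisfies the distance bound. Since $\tilde f$ is closed and bounded below, $x''\in B$ and $\tilde f(x'')\le\tilde f(x')$.

Finally, each convex function $s\mapsto h_i(s)-\eta_is$ is minimized at $x_i$, and $x_i''$ lies between $x_i$ and $x_i'$. Hence $h(x'')-\ip\eta{x''}\le h(x')-\ip\eta{x'}$. Adding the two inequalities completes the proof.
\end{proof}

We measure the primal and dual errors at penalty $\mu$ by the Moreau envelopes
\[
P_\mu(b)=\min_{b'}\Big\{P(b')-P(b^*)+\frac{q\mu}2\|b'-b\|^2\Big\},\qquad
Q_\mu(v)=\min_{v'}\Big\{Q(v')-Q(v^*)+\frac q{2\mu}\|v'-v\|^2\Big\}.
\]
They satisfy
\begin{equation}\label{eq:env}
0\le P_\mu(b)\le\frac{q\mu}2\|b-b^*\|^2,\qquad 0\le Q_\mu(v)\le\frac q{2\mu}\|v-v^*\|^2 .
\end{equation}
The central fact is that there are two Lyapunov functions, and that both tolerate a change of penalty by a factor of two after every stage.

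\begin{lemma}\label{lem:stage}
Suppose that \textup{\textsc{Stage}}$(\mu)$ maps $(\bar b,\bar v)$ to $(\tilde b,\tilde v)$, and let $\mu/2\le\mu'\le2\mu$. Then
\begin{align*}
P_{\mu'}(\tilde b)+\tfrac14Q_{\mu'}(\tilde v)&\le P_\mu(\bar b)+\tfrac14Q_\mu(\bar v),\\
Q_{\mu'}(\tilde v)+\tfrac14P_{\mu'}(\tilde b)&\le Q_\mu(\bar v)+\tfrac14P_\mu(\bar b).
\end{align*}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:step}, the map in \eqref{eq:stage} is a contraction with factor $1-q$. Let $(b,v)$ be its fixed point, and put
\[
\zeta=\sqrt{q\mu}\,\|b-\bar b\|,\qquad \xi=\sqrt{q/\mu}\,\|v-\bar v\| .
\]
Since $(1-q)^{\lceil30\chi\rceil}\le e^{-3}<1/10$,
\begin{equation}\label{eq:inexact}
q\mu\|\tilde b-b\|^2+\frac q\mu\|\tilde v-v\|^2\le\frac{\xi^2+\zeta^2}{100}.
\end{equation}
At the fixed point, \eqref{eq:kkt} and \eqref{eq:sub} give
\[
v\in\partial g(b),\quad b\in\partial g^*(v),\quad -w\in\partial F(a),\quad -a\in\partial F^\circ(w),
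\]
where $w=v+q\mu(b-\bar b)$ and $a=b+\frac q\mu(v-\bar v)$.

Let $v'$ attain the minimum in $Q_\mu(\bar v)$. Apply Lemma~\ref{lem:prox} with $f=F^\circ$, $h=g^*$, $x=v$, $z=w$ and $x'=v'$. The sum of the two subgradients is $b-a=-\frac q\mu(v-\bar v)$. We obtain $v''$ with
\begin{equation}\label{eq:close}
\sqrt{q/\mu}\,\|v''-v\|\le q\chi\zeta=\zeta/10
\end{equation}
and $Q(v'')\le Q(v')-\frac q\mu\ip{v-\bar v}{v''-v'}$. Write $v''-v'=(v''-v)+(v-\bar v)+(\bar v-v')$. By the Cauchy--Schwarz inequality,
\[
-\frac q\mu\ip{v-\bar v}{v''-v'}\le\frac{\xi\zeta}{10}-\xi^2+\Big(\frac{\xi^2}2+\frac q{2\mu}\|v'-\bar v\|^2\Big).
\]
Since $\xi\zeta/10\le\xi^2/4+\zeta^2/100$, it follows that
\[
Q(v'')-Q(v^*)\le Q_\mu(\bar v)-\frac{\xi^2}4+\frac{\zeta^2}{100}.
\]
Now use $v''$ as a candidate in the minimum defining $Q_{\mu'}(\tilde v)$. By $\mu'\ge\mu/2$, \eqref{eq:inexact} and \eqref{eq:close},
\[
\frac q{2\mu'}\|v''-\tilde v\|^2\le\frac{2q}\mu\big(\|v''-v\|^2+\|v-\tilde v\|^2\big)\le\frac{2\xi^2+4\zeta^2}{100}.
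\]
Therefore
\begin{equation}\label{eq:dual}
Q_{\mu'}(\tilde v)\le Q_\mu(\bar v)-\frac{\xi^2}5+\frac{\zeta^2}{20}.
\end{equation}

For the primal error, apply Lemma~\ref{lem:prox} with $f=F$, $h=g$, $x=b$, $z=a$, and with $x'$ the minimizer in $P_\mu(\bar b)$. The subgradients now sum to $v-w=-q\mu(b-\bar b)$, and the resulting point satisfies $\sqrt{q\mu}\,\|b''-b\|\le\xi/10$. The same computation, with $q\mu$ in place of $q/\mu$ and using $\mu'\le2\mu$, gives
\begin{equation}\label{eq:primal}
P_{\mu'}(\tilde b)\le P_\mu(\bar b)-\frac{\zeta^2}5+\frac{\xi^2}{20}.
\end{equation}
Adding one quarter of either of \eqref{eq:dual} and \eqref{eq:primal} to the other proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number of steps is $\lceil30\chi\rceil(J+4JC)+1$, which has the stated order.

Put $\tau=q2^{-J}R^2/2$. By \eqref{eq:env}, $Q_{\mu_J}(v^0)\le\tau$ and $P_{\mu_{-J}}(b^0)\le\tau$. Let $A_i$ be the value of $P_{\mu_J}(b)$ after $i$ passes through the loop. The first inequality of Lemma~\ref{lem:stage}, applied along the initial ascent, and \eqref{eq:env} give $A_0\le qR^2/2$.

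Consider pass $i+1$. After $v$ is reset, $Q_{\mu_J}(v)+\frac14P_{\mu_J}(b)\le\tau+A_i/4$. The second inequality of Lemma~\ref{lem:stage} carries this bound down the sweep, so at its end $Q_{\mu_{-J}}(v)\le\tau+A_i/4$. After $b$ is reset,
\[
P_{\mu_{-J}}(b)+\tfrac14Q_{\mu_{-J}}(v)\le\tau+\tfrac14(\tau+A_i/4).
\]
The first inequality carries this bound up the sweep. Hence $A_{i+1}\le5\tau/4+A_i/16$, and
\[
A_C\le\tfrac43\tau+16^{-C}qR^2/2 .
\]
Put $s=q\mu_J$ and $\delta=\mu_0/s=2^{-J}/q$. The choice of $J$ gives $\epsilon/6<\delta\le\epsilon/3$. Since $q\le1/10$, $\tau=q^2\delta R^2/2$ and $16^{-C}\le\epsilon<6\delta$, we obtain $A_C\le(\frac1{150}+\frac3{10})\delta R^2\le\delta R^2/2$.

Let $\mathcal G$ be the middle expression in \eqref{eq:gap}. By the saddle point conditions,
\[
\mathcal G=\tfrac12\|X(\hat\beta-\beta^*)\|^2+\big[g(\hat b)-g(b^*)-\ip{v^*}{\hat b-b^*}\big]\ge\tfrac12\|X(\hat\beta-\beta^*)\|^2 .
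\]
Let $b'$ attain the minimum in $P_{\mu_J}(b)$ before the final step. Choose $\beta'$ with $L\beta'=b'$ and $\Phi(\beta')=P(b')$. Apply \eqref{eq:onestep} to the final step, with penalty $s$ and $u=v^*$:
\[
\mathcal G+\frac{\|v^+-v^*\|^2}{2s}\le A_C+\frac{\|v^0-v^*\|^2}{2s}\le\delta R^2 .
\]
This proves \eqref{eq:gap}. It also gives $\|v^+-v^*\|^2\le2\mu_0R^2$. Therefore
\[
\sqrt{\mu_0}\,\|L\hat\beta-\hat b\|=\frac{\sqrt{\mu_0}}s\|v^+-v^0\|\le(1+\sqrt2)\,\delta R\le\epsilon R.\qedhere
\]
\end{proof}

\subsection{Bounds on $\chi$}\label{app:chi}

We use a classical formula for weighted least squares \cite{BT}. Let $M$ have $p$ linearly independent columns, and let $\Omega$ be positive diagonal. Then
\[
(M^T\Omega M)^{-1}M^T\Omega c=\sum_I\pi_I\,M_I^{-1}c_I ,
\]
where $I$ ranges over the sets of $p$ linearly independent rows, and the $\pi_I$ are nonnegative and sum to one. Take $M$ to be $X$ stacked on $L$. It follows that $H_W\sigma$ is a convex combination of the vectors $L\beta_I$, where $\beta_I$ solves $p$ independent equations of the system $X\beta=0$, $L\beta=\sigma$. In particular $\chi(X,L)<\infty$.

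\begin{proof}[Proof of Theorem~\ref{thm:stieltjes}]
Let $S\in\{K,K^{-1}\}$ be the Stieltjes matrix after the rescaling. Then $M=S^{-1}$ has unit diagonal and $\lambda_{\max}(M)\le\rho$. By \eqref{eq:woodbury}, it suffices to show that $E=(S+D)^{-1}D$ satisfies $\|E\|^2\le\rho$ for every positive diagonal $D$. Inequalities between vectors or matrices in this proof are entrywise.

The inverse of a Stieltjes matrix is nonnegative \cite{BP}. So $M\ge0$, $(S+D)^{-1}\ge0$ and $E\ge0$. Since $M\ge I$,
\[
(S+D)M=I+DM\ge D,\qquad\text{and hence}\qquad E\le M .
\]
Concatenate the Perron vectors of the irreducible diagonal blocks of $M$. This gives $u>0$ with $Mu\le\rho u$ and $Su\ge0$. Then
\[
Eu=u-(S+D)^{-1}Su\le u,\qquad E^TEu\le E^Tu\le Mu\le\rho u .
\]
So the nonnegative matrix $E^TE$ has spectral radius at most $\rho$. This proves $\chi(X,L)\le2+\sqrt\rho$.

For the second claim, note that the rescaled $K$ has condition number $\kappa'\le\kappa^2$. A saddle point exists because $V$ is strongly convex and $L$ is onto. Since $\ip{y-X\beta^*}{X\beta^*}=\ip{v^*}{b^*}\ge g(b^*)-g(0)\ge0$,
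\begin{equation}\label{eq:pyth}
\|X\beta^*\|^2+\|y-X\beta^*\|^2\le\|y\|^2 .
\end{equation}
Also $\|b^*\|^2\le\lambda_{\max}(K)\|X\beta^*\|^2$, and $L^Tv^*=X^T(y-X\beta^*)$ gives $\ip{v^*}{Kv^*}\le\|y-X\beta^*\|^2$. With $b^0=v^0=0$ and $\mu_0=(\lambda_{\min}(K)\lambda_{\max}(K))^{-1/2}$, we get $R^2\le\sqrt{\kappa'}\|y\|^2\le\kappa\|y\|^2$. Apply Theorem~\ref{thm:main} with $\epsilon^2/(2\kappa)$ in place of $\epsilon$, and use $\rho\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
We bound $\|H_W\|^2$ by a path length times a cut weight, as in the analysis of span programs for connectivity \cite{BR}. Let $L_0$ be the unscaled matrix, and let row $e$ of $L$ be $\sqrt{t_e}$ times row $e$ of $L_0$. Here $t_e=1$ for the identity rows, and for all rows in part (a).

Add to $G$ a ground vertex, at which $\beta$ is zero. Regard each identity row and each nonzero row of $X$ as an edge to the ground. A set $I$ of $p$ independent rows is then a spanning tree of the enlarged graph. Write $\sigma_a=\sqrt{t_a}\,x_a$. For a row $e$ of $L_0$, let $\Pi(e)$ be the set of rows of $L_0$ on the path in $I$ between the ends of $e$. Then $(L_0\beta_I)_e=\sum_{a\in\Pi(e)}\pm x_a$. By the Cauchy--Schwarz inequality,
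\[
\|L\beta_I\|^2\le\sum_et_e\Big(\sum_{a\in\Pi(e)}\frac1{t_a}\Big)\sum_{a\in\Pi(e)}\sigma_a^2\le\ell c\,\|\sigma\|^2,
\]
where
\[
\ell=\max_e\sum_{a\in\Pi(e)}\frac1{t_a},\qquad c=\max_a\sum_{e:\,a\in\Pi(e)}t_e .
\]
In part (a), $\ell\le p$ and $c\le m$.

Now let $G$ be a tree. A path visits the ground at most once, so it consists of at most two ground edges and two paths of $G$. Each path of $G$ splits into two pieces that run toward the root, and on each piece the $t_a$ are distinct integers in $[1,p]$. Thus $\ell\le2+4(1+\ln p)$.

Deleting $a$ from $I$ separates a connected vertex set $U$ of $G$ from the ground. We have $a\in\Pi(e)$ exactly when $e$ leaves $U$. The identity rows leaving $U$ have total weight $|U|$. The edges of $G$ leaving $U$ downward lead to disjoint subtrees outside $U$, so they have total weight at most $p-|U|$. At most one edge leaves $U$ upward, and its weight is at most $p$. Thus $c\le2p$, which proves (b).

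For (c), take $\mu_0=1$. By \eqref{eq:pyth}, $\|L\beta^*\|^2\le\|L\|_F^2\|y\|^2\le3p^2\|y\|^2$. The vector with entries $u_e=\sqrt{t_e}\,v^*_e$ is a flow in the enlarged graph with divergence $y-\beta^*$ on $G$, and $u_e(L_0\beta^*)_e\ge0$ for all $e$. Around a cycle that follows the direction of this flow, the differences of $\beta^*$ have one sign and sum to zero, so they all vanish. Cancelling flow around such a cycle therefore preserves the saddle point conditions. We may thus take $u$ acyclic. Then $|v^*_e|\le|u_e|\le\|y-\beta^*\|_1\le\sqrt p\,\|y\|$, and so $R^2\le5p^2\|y\|^2$. Apply Theorem~\ref{thm:main} with $\epsilon^2/(10p^2)$ in place of $\epsilon$.
\end{proof}

\subsection{Proofs of the lower bounds}\label{app:lower}

\begin{lemma}\label{lem:poly}
Let $Z$ be a matrix with unit columns $z_1,\dots,z_d$, and let $\theta=\lambda_{\max}(Z^TZ)$. For $A\subseteq\{1,\dots,d\}$, let $\Pi_A$ be the orthogonal projection on the span of $\{z_i:i\in A\}$. There is a unit vector $y$ in the range of $Z$ with the following property. If a polynomial of degree at most $k$ in the indicator vector of $A$ is within $1/8$ of $\ip y{\Pi_Ay}$ for every $A$, then $k\ge\sqrt{\theta/5}$.
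\end{lemma}

\begin{proof}
Note that $\theta\ge1$. Let $u$ be a unit top eigenvector of $Z^TZ$, and let $y=Zu/\sqrt\theta$. Let $A$ contain each index independently with probability $t$, and put $\phi(t)=\mathbb E\ip y{\Pi_Ay}$. Then $0\le\phi\le1$ and $\phi(0)=0$.

Let $x_i=\frac12\sqrt\theta\,u_i$ for $i\in A$, and $x_i=0$ otherwise. Since $Zx$ lies in the range of $\Pi_A$, we have $\ip y{\Pi_Ay}\ge2\ip y{Zx}-\|Zx\|^2$. Taking expectations gives
\[
\phi(t)\ge t\theta-\frac\theta4\big(t^2\theta+t(1-t)\big),\qquad\text{so}\qquad \phi(1/\theta)\ge\tfrac12 .
\]
The expectation of the approximating polynomial is a polynomial $\psi(t)$ of degree at most $k$, and $|\psi-\phi|\le1/8$ on $[0,1]$. Hence $|\psi-\frac12|\le\frac58$ on $[0,1]$ and $\psi(1/\theta)-\psi(0)\ge\frac14$. Markov's inequality for polynomials states that a polynomial of degree at most $k$ bounded by $1$ on $[0,1]$ has derivative bounded by $2k^2$ there. It gives $\theta/4\le\frac54k^2$.
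\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use only the weights $0$ and $\infty$. For every penalty parameter, the proximal map is then the identity on coordinates of weight $0$ and is zero on coordinates of weight $\infty$. Fix $y$. By induction on the steps, the output of a $k$-step linear splitting method is a polynomial of degree at most $k$ in the indicators of the zero weights.

In each case below, the weights are indexed by a set $A$, and one of the two identities $X\beta^*=\Pi_Ay$ and $X\beta^*=y-\Pi_Ay$ holds for all $A$ and all $y$ in the span of the $z_i$. Normalize the $z_i$ and take $y$ from Lemma~\ref{lem:poly}. If the method has accuracy $1/8$, then $\ip y{X\hat\beta}$ or $1-\ip y{X\hat\beta}$, respectively, is within $1/8$ of $\ip y{\Pi_Ay}$. So $k\ge\sqrt{\theta/5}$.

(a) Let $z_i=X(X^TX)^{-1}L^Te_i$. These vectors have Gram matrix $K$, and $(L\beta)_i=\ip{z_i}{X\beta}$. Give weight $\infty$ to $A$ and weight $0$ to its complement. Then $X\beta^*=y-\Pi_Ay$, and $\theta=\lambda_{\max}(\corr(K))$. Next use the dual basis of the same span, whose Gram matrix is $K^{-1}$, and exchange the two weights. Then $X\beta^*=\Pi_Ay$, and $\theta=\lambda_{\max}(\corr(K^{-1}))$.

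(b) Give weight $\infty$ to all edges and to the identity rows in $A$, and weight $0$ to the other identity rows. For constant $y$, the solution is $y$ if $A$ is empty and is $0$ otherwise. So $\beta^*=y-\Pi_Ay$, with all $z_i$ equal to the constant unit vector, and $\theta=p$.

(c) Give weight $\infty$ to the identity rows outside $A$, and weight $0$ to all other rows. Then $X\beta^*=\Pi_Ay$, where the $z_i$ are the normalized columns of $X$. Their Gram matrix has trace $p$ and rank at most $n$, so $\theta\ge p/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hindsight}]
Take the family from part (a) above that has $\theta=\rho$, with its unit vector $y$. Let $\varphi(A)=\ip y{X\beta^*}$ for the weights indexed by $A$. By Lemma~\ref{lem:poly}, the uniform distance from $\varphi$ to the polynomials of degree at most $k$ exceeds $1/8$. By linear programming duality, there is a function $\omega$ on the sets $A$ that is orthogonal to these polynomials and satisfies
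\[
\sum_A|\omega(A)|=1,\qquad \sum_A\omega(A)\varphi(A)>\tfrac18 .
\]
Form one copy of $(X,L)$ for each $A$, with the weights indexed by $A$ and the response $|\omega(A)|^{1/2}y$. The full response has norm $1$.

Fix a $k$-step method, and let $\psi(A)=\ip y{X\hat\beta}$ for the response $y$ and the weights indexed by $A$. This is a polynomial of degree at most $k$. With weights in $\{0,\infty\}$, both $\hat\beta$ and $X\beta^*$ are linear in the response. So the squared error on the direct sum is at least
\[
\sum_A|\omega(A)|\,\big(\varphi(A)-\psi(A)\big)^2\ge\Big(\sum_A\omega(A)\big(\varphi(A)-\psi(A)\big)\Big)^2>\frac1{64}.\qedhere
\]
\end{proof}

\end{document}
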